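# Extrapolated Proximal Point Methods and the Complexity of Nonconvex Lipschitz Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be $G$-Lipschitz and $L$-weakly convex, with initial gap at most $\Delta$. The proximal point method finds an $\epsilon$-stationary point by solving $O(T)$ convex auxiliary problems, where $T=L\Delta/\epsilon^2$. We prove that, for $\epsilon\le G$ and $T\ge1$, a nested extrapolation of its steps lowers this number to $O(T\exp(-c(\epsilon/G)\sqrt{\ln T}))$ in any Hilbert space. If $G/\epsilon$ and $T$ exceed absolute constants, no randomized method has a better dimension-free bound, apart from the constants in front and in the exponent. Both statements also hold for smooth functions and gradient steps.

**Key words:** Extrapolation, Nonconvex optimization, Oracle complexity, Proximal point methods, Regularization

## 1. Introduction

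The proximal point method of Martinet [17] and Rockafellar [19] treats the problem

$$\min\{f(u): u\in K\}, \tag{1.1}$$

with $K$ a closed convex subset of a Hilbert space $V$, by the iteration

$$u^{i+1}=\mathcal Pu^i,\qquad \mathcal Pu=\arg\min_{v\in K}\Big\{f(v)+\frac\chi2\|v-u\|^2\Big\}. \tag{1.2}$$

Kaplan and Tichatschke [10] studied it for functions that are *$L$-weakly convex*, which means that $f+\frac L2\|\cdot\|^2$ is convex. Finite-valued suprema of functions with $L$-Lipschitz gradients have this property. For $\chi>L$ the auxiliary problems in (1.2) are strongly convex.

Their convexity is paid for by short steps. Call $u$ *$\epsilon$-stationary* if $\chi\|u-\mathcal Pu\|\le\epsilon$ (cf. [5]), and let $f(u^0)-\inf_Kf\le\Delta$. The inequality

$$f(\mathcal Pu)+\frac\chi2\|\mathcal Pu-u\|^2\le f(u) \tag{1.3}$$

shows that such a point appears within $2\chi\Delta/\epsilon^2$ steps. The proof of global convergence in [10, Theorem 3] rests on the same count.

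EXAMPLE 1. Let $K=V=\mathbb R$, $f(u)=G|u|$, $u^0=\Delta/G$ and $\epsilon<G$. Method (1.2) makes $\lfloor\chi\Delta/G^2\rfloor$ steps of equal length and direction. Its cost is linear in $\chi$, although doubling the steps would remove almost all of it.

We ask how much of this cost can be removed in general. Suppose that $f$ is $G$-Lipschitz, and put

$$T=L\Delta/\epsilon^2,\qquad \kappa=G/\epsilon .$$

The following is known about bounds that do not depend on the dimension.

- For smooth functions, a number of gradients of order $T$ is necessary (Carmon, Duchi, Hinder and Sidford [3]). The example has $\kappa$ of order $\sqrt T$.
- For weakly convex functions, $O(\kappa^2T)$ subgradients suffice [5, 16]. Li and Pan [15] proved a matching lower bound under the restriction $T\le\kappa^2\exp(\kappa^2/200)$.
- No bound can be independent of $L$ (Kornowski and Shamir [12], Tian and So [20]).

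These results do not determine the growth in $L$ at a fixed accuracy. We show that it is slower than linear, but faster than every smaller power.

Let $K=V=\mathbb R^\nu$, $u^0=0$ and $\chi=2L$. Let one *call* at $u$ return $f(u)$, $\mathcal Pu$ and $f(\mathcal Pu)$. Denote by $N$ the least number of calls with which a randomized method finds an $\epsilon$-stationary point with probability at least $1/2$, in every dimension $\nu$ and for every $L$-weakly convex, $G$-Lipschitz $f$ with gap at most $\Delta$. Theorems 1 and 2 give

$$c\,T\exp\Big(-C\frac{\sqrt{\ln T}}\kappa\Big)\le N\le340\,T\exp\Big(-\frac{\sqrt{\ln T}}{85\,\kappa}\Big) \tag{1.4}$$

for $\kappa\ge\kappa_0$ and $T\ge T_0$, where $c,C,\kappa_0,T_0$ are positive absolute constants. In this range $N$ is of order $T$ exactly when $\ln T=O(\kappa^2)$. For fixed $\kappa\ge\kappa_0$ we have both $N=o(T)$ and $N=T^{1-o(1)}$.

Section 2 presents a deterministic method attaining the upper bound. Section 3 proves the lower bound, using smooth functions only. Section 4 discusses related ideas and the limits of the results.

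## 2. Extrapolated proximal point method for nonconvex problems

ASSUMPTION 1.

(i) $f$ is continuous on $K$, $u^0\in K$ and $f(u^0)-\inf_Kf\le\Delta$;

(ii) $f$ is $G$-Lipschitz on $\Omega=\{u\in K: f(u)\le f(u^0)\}$.

Fix $\chi>0$ and $0<\epsilon\le G$, and put $\eta=\epsilon^2/(4\chi)$. A *basic step* is any rule which, applied to $u\in\Omega$, either stops the whole computation or returns $v\in K$ with

$$f(v)+\frac\chi4\|v-u\|^2\le f(u)-\eta . \tag{2.1}$$

By (1.3), the following rule is a basic step: stop if $u$ is $\epsilon$-stationary, and otherwise return $\mathcal Pu$.

We shall produce the analogue of (2.1) for ever smaller regularization parameters, without solving the corresponding nonconvex problems. For $h=0,1,\dots$ define

$$m_h(u,v)=f(u)-f(v)-\frac{\chi}{2^{h+2}}\|v-u\|^2 .$$

The parallelogram law gives

$$m_h(u,w)=m_{h-1}(u,v)+m_{h-1}(v,w)+\frac\chi{2^{h+2}}\|w-(2v-u)\|^2 . \tag{2.2}$$

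Given an integer $H\ge1$, let $\gamma=1/(2H)$ and $\theta_h=1-\gamma h$ for $0\le h\le H$. Let $E_0$ be the basic step, and let $\Pi_K$ be the projection onto $K$. For $1\le h\le H$ the procedure $E_h(u)$ works as follows.

1. Compute $v=E_{h-1}(u)$ and $y=\Pi_K(2v-u)$.
2. If $m_h(u,y)\ge2^h\eta\,\theta_h$, return $y$.
3. Otherwise return $w=E_{h-1}(v)$.

The *extrapolated method* computes $u^H=E_H(u^{H-1})$ for $H=1,2,\dots$ until a basic step stops it. It uses neither $G$ nor $\Delta$. We count the calls of all the procedures $E_h$. Apart from its subcalls, each requires one function value and either one basic step or one projection.

PROPOSITION 1. *Let Assumption 1 hold, and put $\omega=\sqrt\gamma/(72\kappa)$ and $q=2(1-\omega)$. If a call $E_h(u)$ with $u\in\Omega$ returns a point $u'$, then*

$$\sigma:=\frac{m_h(u,u')}{2^h\eta}-\theta_h\ge0 ,$$

*and it comprises at most $4.5\,q^h-1$ calls, itself included.*

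*Proof.* Note that $q\ge1.98$, and that $\sigma\ge0$ implies $u'\in\Omega$. Put

$$\delta=12\kappa\sqrt\gamma,\qquad \Phi(\sigma)=1+\frac{\sigma}{2(\sigma+\delta)} .$$

On $[0,\infty)$ the function $\Phi$ is increasing and concave, with values in $[1,3/2)$. Let $n$ be the number of calls plus one. We prove by induction on $h$ that

$$\sigma\ge0,\qquad n\le3q^h\Phi(\sigma). \tag{2.3}$$

For $h=0$ this follows from (2.1) and $n=2$. If the call ends in Step 2, then $\sigma\ge0$ and $n\le4.5\,q^{h-1}+1\le3q^h$.

Suppose that it ends in Step 3. Let $\sigma_1,n_1$ and $\sigma_2,n_2$ belong to the two subcalls, and put $\bar\sigma=(\sigma_1+\sigma_2)/2$. Then $n=n_1+n_2$, and (2.2) reads

$$\sigma=\bar\sigma+\gamma+\frac{\chi\,\|w-(2v-u)\|^2}{4^{h+1}\eta}. \tag{2.4}$$

In particular $\sigma>0$. Since $y$ was rejected, the segment $[w,y]\subset K$ contains a point $p$ with $m_h(u,p)=2^h\eta\theta_h$. Every $x\in K$ with $m_h(u,x)\ge0$ lies in $\Omega$ and satisfies $2^{-h-2}\chi\|x-u\|\le G$. Applying this to $w$ and $p$, we get

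$$2^h\eta\sigma=m_h(u,w)-m_h(u,p)\le3G\|w-p\|\le3G\|w-y\|\le3G\|w-(2v-u)\| .$$

Inserting this in (2.4) yields

$$\sigma-\bar\sigma\ge\gamma+\frac{\sigma^2}{144\kappa^2}=\frac{\delta^2+\sigma^2}{144\kappa^2}\ge\frac{(\sigma+\delta)^2}{288\kappa^2}.$$

By concavity, and because $\Phi'(\sigma)=\delta/(2(\sigma+\delta)^2)$,

$$\frac{\Phi(\sigma_1)+\Phi(\sigma_2)}2\le\Phi(\sigma)-\Phi'(\sigma)(\sigma-\bar\sigma)\le\Phi(\sigma)-\frac{\sqrt\gamma}{48\kappa}\le(1-\omega)\Phi(\sigma).$$

Hence $n_1+n_2\le3q^h\Phi(\sigma)$, which proves (2.3). □

THEOREM 1. *Let Assumption 1 hold, $\kappa=G/\epsilon\ge1$ and $T_\chi:=\chi\Delta/\epsilon^2\ge1$. Then the extrapolated method stops after at most*

$$170\,T_\chi\exp\Big(-\frac{\sqrt{\ln T_\chi}}{85\,\kappa}\Big) \tag{2.5}$$

*calls. With the proximal basic step it stops at an $\epsilon$-stationary point.*

*Proof.* An interrupted call of $E_H$ consists of one interrupted call on each level $0,\dots,H$ and at most one completed subcall on each level below $H$. By Proposition 1 it comprises at most $1+4.5\sum_{h<H}q^h\le5q^H$ calls. A completed call obeys the same bound. Moreover,

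$$q^H\le2^He^{-\omega H}\le A_H:=2^H\exp\Big(-\frac{\sqrt H}{102\kappa}\Big),\qquad A_{H+1}\ge1.98A_H .$$

A completed call of $E_H$ lowers $f$ by at least $2^{H-1}\eta$, which is impossible if $2^H>8T_\chi$. Let $H^*$ be the least such $H$. The total number of calls is at most $10.2A_{H^*}$. Since $T_\chi\le2^{H^*}\le16T_\chi$, we obtain (2.5). □

The choice $\chi=2L$ gives the upper bound in (1.4).

REMARK 1. Let $K=V$, let $f$ be $L$-weakly convex and $\chi>L$, and let Assumption 1 hold. As in [10, Theorem 3], suppose that all subgradients have norm greater than $d\in(0,G]$ at the points of $\Omega$ where $f>\bar f$. The vector $\chi(u-\mathcal Pu)$ is a subgradient at $\mathcal Pu$. Hence, for $\epsilon=d$, the method stops with $f(\mathcal Pu)\le\bar f$. The level set $\{f\le\bar f\}$, on which [10] assumes convexity, is thus reached after $o(\chi)$ convex problems when $G,d,\Delta$ are fixed.

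REMARK 2. Let $K=V$, let $\nabla f$ be $L$-Lipschitz, and take $\chi=L$. Stopping if $\|\nabla f(u)\|\le\epsilon$, and returning $u-\nabla f(u)/L$ otherwise, is a basic step. So (2.5) also bounds the number of gradients needed to find a point with $\|\nabla f\|\le\epsilon$.

COROLLARY 1. *Let $f$ be $G$-Lipschitz and $L$-weakly convex on $K=V=\mathbb R^\nu$, with gap at most $\Delta$, and let $\kappa,T\ge1$. A deterministic method finds an $\epsilon$-stationary point (for $\chi=2L$) with*

$$O\Big(\kappa^2\,T\exp\Big(-\frac{\sqrt{\ln T}}{170\,\kappa}\Big)\Big)$$

*function values and subgradients.*

*Proof.* The function $f+\frac\chi2\|\cdot-u\|^2$ is strongly convex with modulus $\chi/2$. On the ball of radius $G/\chi$ around $u$, which contains $\mathcal Pu$, its subgradients have norm at most $2G$. For modulus $\mu$ and subgradient bound $B$, the projected subgradient method with weighted averaging has error at most $2B^2/(\mu(t+1))$ after $t$ steps [13]. So $\lceil86\kappa^2\rceil$ steps give a point $v$ with error at most $3\epsilon^2/(16\chi)$.

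If $u$ is not $\epsilon$-stationary, the minimal value is below $f(u)-\epsilon^2/(4\chi)$. Then

$$f(v)+\frac\chi2\|v-u\|^2\le f(u)-\frac{\epsilon^2}{16\chi}.$$

Return $v$ if this inequality holds, and stop otherwise. This is a basic step for the accuracy $\epsilon/2$, and Theorem 1 applies. □

Consequently the lower bound of order $\kappa^2T$ in [15] fails when $\kappa^{-2}\ln T\to\infty$. The restriction on $T$ made there is necessary, up to the constant in the exponent.

## 3. Lower bound for the number of auxiliary problems

We construct a function on $\mathbb R^n$ that reveals one coordinate per call. Because it is Lipschitz, a method knowing $m$ coordinates can profit from a deep point by moving to its projection onto these coordinates. We must limit this profit and still allow descent from every projected point. The first proposition supplies points $\xi$ and depths $w$ that do both.

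Fix integers $n,J\ge1$ and put

$$D=2^{J+1}n,\qquad B=2+\log_2D,\qquad k=48+28\sqrt B/J .$$

For $\xi\in\mathbb R^n$, the vectors $\xi_{\le m}$ and $\xi_{>m}$ retain the indicated coordinates and are zero elsewhere. Inequalities between vectors are meant coordinatewise.

PROPOSITION 2. *There is a finite set $\mathcal A\subset\mathbb R^n_+\times[0,D]$ containing $(0,0)$ with the following property. Let $(\xi,w)\in\mathcal A$, $0\le m<n$ and $d=\|\xi_{>m}\|$. Then there are $(\xi',w')\in\mathcal A$ and $v\ge0$ such that*

$$\xi'\le\xi_{\le m}+v,\quad v_{>m+1}=0,\quad\|v\|^2\le2,\quad w'\ge w+1-\min\{2d^2,kd/4\}. \tag{3.1}$$

*Proof.* Throughout, $M$ ranges over the $J$ numbers $1,2,4,\dots,2^{J-1}$. A *state* of length $\ell\le n$ consists of integers $a_1>\dots>a_\ell\ge1$ and of vectors $r^M\in\mathbb Z^n_+$ supported in $\{1,\dots,\ell\}$. We put $a_i=0$ for $i>\ell$. We admit the states obtainable from the empty state by two operations.

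- A *cut at $m$* sets all entries with index greater than $m$ to zero.
- A *push*, possible if $\ell<n$, adds $1$ to $a_1,\dots,a_{\ell+1}$ and changes each $r^M$ as follows. Let $i$ be the last index of its support, or $i=0$ if $r^M=0$. If the entries of $r^M$ sum to less than $Mi$, add $1$ to $r^M_i$. Otherwise set $r^M_{\ell+1}=1$.

Let $i_1<\dots<i_p$ be the support of $r^M$, and let $i_0=0$. Both operations preserve the relations

$$r^M_{i_j}=M(i_j-i_{j-1})\le a_{i_j}-a_{i_{j+1}}\quad(j<p),\qquad r^M_{i_p}\le\min\{M(i_p-i_{p-1}),\,a_{i_p}\}. \tag{3.2}$$

Put $\delta_1=\infty$ and $\delta_i=a_{i-1}-a_i$ for $2\le i\le\ell$. Put $b_i=(a_i\min\{a_i,\delta_i\})^{1/2}$ for $i\le\ell$, and $b_i=0$ otherwise. Assign to the state

$$\xi_i=\Big(\frac{b_i^2}B+\frac1J\sum_M(r_i^M)^2\Big)^{1/2},\qquad w=\frac2J\sum_M\sum_ir_i^M-a_1 .$$

By (3.2), $w+a_1\le D$. So only finitely many states have $w\ge0$, and they satisfy $a_1\le D$. Their pairs $(\xi,w)$ form $\mathcal A$.

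*Effect of a push.* Let $w\ge0$. The depth $w$ grows by $1$, and each $r^M$ changes by a unit vector. The entries $b_1$ and $b_{\ell+1}$ grow by $1$. For $2\le i\le\ell$ the number $\delta_i$ is unchanged, and the squared increment of $b_i$ is at most

$$\min\{1,\delta_i/a_i\}\le\log_2(a_{i-1}/a_i).$$

The squared increments of $b$ therefore sum to at most $B$, and those of $\xi$ to at most $2$.

*Effect of a cut.* A cut at $m$ replaces $\xi$ by $\xi_{\le m}$. It lowers $w$ by at most $\frac2J\sum_MP_M$, where $P_M=\sum_{i>m}r_i^M$. This is at most $2d^2$, because the $r^M_i$ are integers. We show that it is also at most $kd/4$.

Put $\rho_M=\max_{i>m}r_i^M$. By the Cauchy–Schwarz inequality, $\sum_M\rho_M\le Jd$.

Let $i^*$ be the first index in $\{m+2,\dots,\ell\}$ with $\delta_i>a_i$, if there is one. Let $I=\{m+2,\dots,\ell\}\setminus\{i^*\}$, $S=\sum_{i\in I}\delta_i$ and $\delta_i'=\min\{a_i,\delta_i\}$. For each $i\le \ell$ we have $\sum_{i<j\le\ell}\delta_j\le a_i$. Hence $S\le\sum_{i=m+2}^\ell\delta_i'$, and

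$$S^2\le\sum_{i=m+2}^\ell\delta_i'\Big(\delta_i'+2\sum_{i<j\le\ell}\delta_j'\Big)\le3\sum_{i>m}b_i^2\le3Bd^2. \tag{3.3}$$

For each $M$ let $l_M=\max\{m,i_{p-1}\}$, with $l_M=m$ if $p=0$. Estimate the first and last nonzero terms of $P_M$ by $\rho_M$, and the others by the equality in (3.2). This gives

$$P_M\le2\rho_M+M(l_M-m). \tag{3.4}$$

For $m\le l<l_M$ we also have

$$M(l_M-l)\le\sum_{l<i\le l_M}r_i^M\le2\rho_M+\sum_{i\in I\cap(l,l_M]}\delta_i . \tag{3.5}$$

The first inequality follows from the equality in (3.2). For the second, bound $r^M_{i_j}$ by the sum of the $\delta_i$ over $(i_j,i_{j+1}]$. Make an exception for the term with $i_j=l_M$ and for the term, if any, whose interval contains $i^*$. These two are bounded by $\rho_M$.

For $m<i\le\max_Ml_M$, let $M(i)$ be the largest $M$ with $l_M\ge i$. The nonempty sets $\{i:M(i)=M\}$ are disjoint intervals of the form $(l,l_M]$. Since the $M$ are distinct powers of two, (3.5) gives

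$$\sum_MM(l_M-m)=\sum_{i>m}\ \sum_{M:\,l_M\ge i}M\le2\sum_iM(i)\le4\sum_M\rho_M+2S .$$

Together with (3.3) and (3.4), this yields

$$\frac2J\sum_MP_M\le\frac{12}J\sum_M\rho_M+\frac{4S}J\le\Big(12+\frac{7\sqrt B}J\Big)d=\frac{kd}4 .$$

To obtain (3.1), cut the given state at $m$, replace the result by the empty state if its depth is negative, and push. □

Next we pass from $\mathcal A$ to a convex function of weights. Let

$$\Lambda=\{\lambda\in\mathbb R^n:0\le\lambda_1\le\dots\le\lambda_n\le4\},\qquad\lambda_i^{(s)}=\frac{\lambda_i}{1+s\lambda_i}\quad(s\ge0).$$

For $\lambda\in\Lambda$ we have $\lambda^{(s)}\in\Lambda$ and $(\lambda^{(s)})^{(t)}=\lambda^{(s+t)}$. Define

$$U(\lambda)=\max\Big\{w-\sum_i\lambda_i^{(s)}\xi_i^2-k^2s:\ (\xi,w)\in\mathcal A,\ s\ge0\Big\}. \tag{3.6}$$

Then $0\le U\le D$. Only $s\le D/k^2$ matters, so the maximum is attained and $U$ is continuous. Since $\lambda_i^{(s)}$ is concave in $\lambda_i$, the function $U$ is convex.

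PROPOSITION 3. *Let $z\in\mathbb R^n_+$, and let $\lambda$ minimize $U(\lambda)+(\lambda,z)$ on $\Lambda$. Then*

*(i) $(\lambda,z)\le D$ and $\sum_i\lambda_i^2z_i\le k^2$;*

*(ii) if $0\le m<n$ and $t:=\sum_{i>m}z_i\le1/16$, then $\sum_i\lambda_i^2z_i\ge t/256$.*

*Proof.* Comparison with the point $0\in\Lambda$ gives $(\lambda,z)\le D$. By (3.6), $U(\lambda^{(s)})\le U(\lambda)+k^2s$. Hence $(\lambda-\lambda^{(s)},z)\le k^2s$. Dividing by $s$ and letting $s\to0$ completes (i).

Assertion (ii) is clear if $\lambda_{m+1}\ge1/16$. Otherwise define $\mu\in\Lambda$ by $\mu_i=\lambda_i/(1-8\lambda_i)$ for $i\le m$ and $\mu_i=4$ for $i>m$. Thus $\lambda_i=\mu_i^{(8)}$ for $i\le m$. We claim that

$$U(\lambda)\ge U(\mu)+\tfrac12 . \tag{3.7}$$

Choose $(\xi,w)$ and $s$ attaining $U(\mu)$, and put $d=\|\xi_{>m}\|$. Then

$$U(\mu)=w-\sum_{i\le m}\mu_i^{(s)}\xi_i^2-\frac{d^2}{s+1/4}-k^2s .$$

Suppose first that $s\ge4$ and $d\le ks/2$. Use $(\xi,w)$ and $s-2$ in (3.6). The weights with $i\le m$ do not exceed $\mu_i^{(s)}$, and the others do not exceed $1/(s-7/4)$. Therefore

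$$U(\lambda)-U(\mu)\ge2k^2-\frac{2d^2}{s(s-2)}\ge k^2 .$$

In the remaining cases use the pair $(\xi',w')$ from (3.1) and the parameter $s'$, where $s'=s$ if $s\ge4$ and $s'=0$ if $s<4$. For $i\le m$ we have $\lambda_i^{(s')}\le\mu_i^{(s+4)}$. By the Cauchy–Schwarz inequality,

$$\mu_i^{(s+4)}(\xi_i+v_i)^2\le\mu_i^{(s)}\xi_i^2+v_i^2/4 .$$

Since also $\lambda_{m+1}\le1/4$ and $\|v\|^2\le2$, we obtain

$$U(\lambda)-U(\mu)\ge\frac12+\Big[\frac{d^2}{s+1/4}+k^2(s-s')\Big]-\min\{2d^2,kd/4\}.$$

The bracket is at least

- $2d^2$, if $s\le1/4$;
- $d^2/(2s)+k^2s\ge kd$, if $1/4<s<4$;
- $d^2/(2s)\ge kd/4$, if $s\ge4$ and $d>ks/2$.

This proves (3.7). The optimality of $\lambda$ now gives

$$\tfrac12\le(\mu-\lambda,z)\le16\sum_{i\le m}\lambda_i^2z_i+4t .$$

So $\sum_i\lambda_i^2z_i\ge1/64$, which implies (ii). □

We can now define a function of the semi-infinite type considered in [10]. Let $\varphi(t)=1/(1+e^{-t})$. Let $\psi(t)=\sin^2(t-1)$ on $[1,1+\pi/2]$, with $\psi=0$ to the left and $\psi=1$ to the right of this interval. For $x\in\mathbb R^n$, with the convention $x_0=3$, put

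$$z_i(x)=\frac1{160}\big[(x_i-1)_+^2+\psi(x_{i-1})\varphi(x_i)\big],$$

$$F(x)=\max_{\lambda\in\Lambda}\{-U(\lambda)-(\lambda,z(x))\}+\operatorname{dist}\big(x,[-1,\infty)^n\big).$$

PROPOSITION 4. *The function $F$ is $1$-weakly convex, and $-D\le F(x)\le\|x\|$. Every $g\in\partial F(x)$ satisfies*

*(i) $g\le0$, $\|g\|\le k$ and $(g,x)\ge-4D$;*

*(ii) $|g_i|\le x_i/20$ if $x_i\ge1$;*

*(iii) $\|g\|\ge c_0:=10^{-5}$ if $x_n\le1$.*

*Moreover, $F(x)=F(x_{\le m+1})$ whenever $m<n$ and $|x_i|<1$ for all $i>m$.*

*Proof.* The bounds on $F$ and the last assertion follow from the definitions. Each $\nabla z_i$ is $\frac3{160}$-Lipschitz, and each variable occurs in at most two of the $z_i$. So the gradient of $(\lambda,z(\cdot))$ is $1$-Lipschitz for every $\lambda\in\Lambda$, and $F$ is $1$-weakly convex.

Since $U$ is convex, the maximizing $\lambda$ form a convex set. The subdifferential rules for maxima and sums [4] therefore give

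$$-g=\sum_i\lambda_i\nabla z_i(x)+e \tag{3.8}$$

with a single maximizer $\lambda$. Here $-e$ is a subgradient of the distance term. Thus $e\ge0$, $\|e\|\le1$, $e_i=0$ if $x_i>-1$, and $\|e\|=1$ if some $x_i<-1$. All vectors on the right of (3.8) are nonnegative.

We have

$$160^2\|\nabla z_i\|^2=\big(2(x_i-1)_++\psi\varphi'\big)^2+(\psi'\varphi)^2,$$

where $\psi,\psi'$ are taken at $x_{i-1}$ and $\varphi,\varphi'$ at $x_i$. Also $\psi'^2\le4\psi$, $\psi^2+\psi'^2\ge\psi$, $\varphi'\le\varphi\le1$, and $\varphi'\ge1/10$ on $[-1,2]$. Treating the cases $x_i\le2$ and $x_i\ge2$ separately for the lower estimate, we get

$$\|\nabla z_i\|^2\le\frac{z_i}{20},\qquad\text{and}\qquad\|\nabla z_i\|^2\ge\frac{z_i}{16000}\quad\text{if }x_i\ge-1 . \tag{3.9}$$

By Proposition 3(i), $\|\sum_i\lambda_i\nabla z_i\|^2\le2\sum_i\lambda_i^2\|\nabla z_i\|^2\le k^2/10$. Hence $\|g\|\le k$. The inequalities $t\varphi'(t)\le1$ and $t\psi'(t)\le3$ give $(\nabla z_i,x)\le3z_i+1/32$. As $(e,x)\le0$, it follows that $-(g,x)\le3D+n/8\le4D$. This proves (i).

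If $x_i\ge1$, then $|g_i|\le\frac4{160}\big(2(x_i-1)+2\big)$, which is (ii).

For (iii) we may assume that all $x_i\ge-1$, since otherwise $\|g\|\ge\|e\|=1$. Let $m\ge0$ be the least index with $t=\sum_{i>m}z_i\le1/16$. Then $m<n$, because $z_n\le1/160$. We claim that $t\ge1/640$.

If $m=0$, then $t\ge z_1\ge\varphi(-1)/160\ge1/640$. If $m\ge1$ and $t<1/32$, then $z_m>1/32$. This forces $x_m>3$, so again $t\ge z_{m+1}\ge1/640$.

The nonnegativity in (3.8), estimate (3.9) and Proposition 3(ii) now yield

$$\|g\|^2\ge\sum_i\lambda_i^2\|\nabla z_i\|^2\ge\frac1{16000\cdot256\cdot640}\ge c_0^2 . \qquad\square$$

THEOREM 2. *There are absolute constants $\kappa_0,T_0,c,C>0$ such that, whenever $\kappa=G/\epsilon\ge\kappa_0$ and $T=L\Delta/\epsilon^2\ge T_0$, the following holds in all sufficiently large dimensions $\nu$. Let a randomized method make at most*

$$c\,T\exp\big(-C\sqrt{\ln T}/\kappa\big)$$

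*calls, each returning $f(u)$, $\nabla f(u)$, $\mathcal Pu$ and $f(\mathcal Pu)$ for a point $u\in\mathbb R^\nu$ and a parameter $\chi\ge2L$ of its choice. Then there is a $G$-Lipschitz function $f$, with $L$-Lipschitz gradient and $f(0)-\inf f\le\Delta$, for which the output $\bar u$ satisfies, with probability at least $3/4$,*

$$\|\nabla f(\bar u)\|>\epsilon\qquad\text{and}\qquad\chi\|\bar u-\mathcal P\bar u\|>\epsilon\quad\text{for all }\chi\ge2L .$$

*Proof.* Let $Q$ be a $\nu\times n$ matrix with orthonormal columns $q_1,\dots,q_n$, and let $R=32D/c_0^2$. For $1\le m\le n$ put

$$f_m(u)=\max\big\{F\big((Q^\top u)_{\le m}\big),\ 2\|u\|-2R\big\}.$$

This function is $1$-weakly convex and $k$-Lipschitz, and it depends only on $q_1,\dots,q_m$. For $\|u\|>2R$ it equals the second term. That term is active only if $\|u\|\ge R/2$.

*Step 1: one call reveals one column.* Let $0\le m<n$. Call $u$ *$m$-blind* if $\|u\|>2R+k$, or if $|(q_i,u)|\le1/2$ for all $i>m$. Let $u$ be such a point, let $\chi'>1$, and let $p$ be the proximal point of $f_n$ at $u$ with parameter $\chi'$. We show that

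$$f_n=f_{m+1}\ \text{ near }p,\qquad\chi'\|u-p\|\ge c_0/2 . \tag{3.10}$$

By strong convexity, the first relation implies that $p$ is also the proximal point of $f_{m+1}$.

Since $\|u-p\|\le k$, both relations are clear if $\|u\|>2R+k$. In the other case put $x=Q^\top p$. The optimality condition is

$$\chi'(u-p)=\vartheta Qg+2(1-\vartheta)\frac p{\|p\|},\qquad g\in\partial F(x),\quad\vartheta\in[0,1],$$

where $\vartheta=1$ and the last term is absent if $\|p\|<R/2$. So, for some $\tau\ge0$,

$$(\chi'+\tau)x_i=\chi'(q_i,u)-\vartheta g_i .$$

Let $i>m$. From $g_i\le0$ we get $x_i\ge-1/2$. If $x_i\ge1$, Proposition 4(ii) would give $x_i\le1/2+x_i/20$, which is impossible. Hence $|x_i|<1$ for all $i>m$, and the last assertion of Proposition 4 gives the first relation in (3.10). The second follows from parts (i) and (iii):

$$\|\chi'(u-p)\|^2\ge\vartheta^2c_0^2+4(1-\vartheta)^2-\frac{8D}R\ge\frac{c_0^2}4 .$$

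*Step 2: smoothing.* Put $\hat f_m(u)=\min_p\{f_m(p)+\|p-u\|^2\}$. This Moreau envelope has the $2$-Lipschitz gradient $2(u-p)\in\partial f_m(p)$, where $p$ is the minimizer (see [6, Lemma 2.5]). So it is $k$-Lipschitz. Also $\hat f_m(0)\le0$ and $\hat f_m\ge-D$.

For $\chi\ge4$, the proximal point of $\hat f_m$ at $u$ is $y=(2p+\chi u)/(2+\chi)$. Here $p$ is the proximal point of $f_m$ with parameter $\chi'=2\chi/(\chi+2)>1$. Furthermore,

$$\hat f_m(y)=f_m(p)+\|p-y\|^2,\qquad\chi(u-y)=\chi'(u-p).$$

By Step 1, a call at an $m$-blind point therefore has the same answer for $\hat f_n$ and $\hat f_{m+1}$. At such a point the gradient of $\hat f_n$ and all the vectors $\chi(u-y)$ have norm at least $c_0/2$.

*Step 3: random columns.* Choose $Q$ uniformly at random. Fix the random choices of a method making $n-1$ calls, and answer its $j$-th call according to $\hat f_j$. Denote its query points by $u^1,\dots,u^{n-1}$ and its output by $u^n$. Then $u^j$ depends only on $q_1,\dots,q_{j-1}$.

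Given these columns, each $q_i$ with $i\ge j$ is uniform on the unit sphere of their orthogonal complement. By Chebyshev's inequality, the probability that some $u^j$ is not $(j-1)$-blind is at most

$$\frac{4n^2(2R+k)^2}{\nu-n}.$$

For large $\nu$ this is at most $1/4$. Outside this event, Step 2 shows that the run coincides with the run on $\hat f_n$, and its output is $(n-1)$-blind. Averaging over the choices of the method, we find a fixed $Q$ for which this happens with probability at least $3/4$.

*Step 4: scaling.* Put

$$f(u)=\frac{32\epsilon^2}{Lc_0^2}\,\hat f_n\Big(\frac{Lc_0}{8\epsilon}u\Big).$$

Then $\nabla f$ is $L$-Lipschitz, the parameters $\chi\ge4$ become $\chi\ge2L$, and the bound $c_0/2$ becomes $2\epsilon$. The function $f$ is $G$-Lipschitz with gap at most $\Delta$, provided that

$$k\le c_0\kappa/4,\qquad D\le c_0^2T/32 . \tag{3.11}$$

Take

$$\kappa_0=\frac{384}{c_0},\qquad J=\Big\lceil\frac{224\sqrt{\log_2T}}{c_0\kappa}\Big\rceil,\qquad n=\Big\lfloor\frac{c_0^2T}{2^{J+6}}\Big\rfloor .$$

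The second condition in (3.11) holds by the choice of $n$. It implies $B\le\log_2T$, which gives the first. Since $J\le1+\sqrt{\log_2T}$, there is an absolute $T_0$ such that, for $T\ge T_0$,

$$n-1\ge\frac{c_0^2T}{2^{J+7}}\ge c\,T\exp\big(-C\sqrt{\ln T}/\kappa\big). \qquad\square$$

A function with $L$-Lipschitz gradient is $L$-weakly convex, so Theorem 2 contains the lower bound in (1.4). Together with Remark 2, it also gives bounds of the form (1.4) for smooth functions and gradient calls.

## 4. Extrapolation ideas in methods of nonconvex optimization

The trial point $2v-u$ is the pattern move of Hooke and Jeeves [9]. Safeguarded extrapolation of steps that solve convex subproblems is used in the boosted DC algorithm [1] and in the nonconvex Catalyst scheme [18]. In the method of Section 2 the moves are nested over all scales and are tested by a proximal inequality with a slowly decreasing threshold. By (2.4), a rejected move enlarges the surplus $\sigma$, which then helps a move on a larger scale to pass.

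The geometry behind this is known from the theory of metric embeddings. A path in Hilbert space that moves away from its starting point at a linear rate must be nearly straight on most scales. Quantitative forms of this fact are Bourgain's theorem on trees [2] and Markov convexity [14]. The square-root weights $b_i$ in Proposition 2 are adapted from Bourgain's embedding. For $J=1$ the construction covers the range $\ln T=O(\kappa^2)$, which is also the range of [15]. The $J$ vectors $r^M$ and the estimate (3.5) carry it beyond that range.

Chain functions hidden by a random rotation are taken from [3]. The radial term in $f_m$ is the device of Diakonikolas and Guzmán [8], used in the same way by Li and Pan [15].

For the weaker Goldstein notion of stationarity there are bounds that are independent of $L$ or logarithmic in it [7]; a tight lower bound is given in [11]. Theorem 2 shows that proximal stationarity behaves differently. Even at the fixed relative accuracy $\epsilon/G=1/\kappa_0$, no dimension-free bound $O(L^\alpha)$ with $\alpha<1$ is possible.

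The results have three limits.

- The gain concerns large $L$ at a given accuracy. If $L,G,\Delta$ are fixed and $\epsilon\to0$, then (1.4) confirms the classical order $\epsilon^{-2}$.
- The constants, in particular $\kappa_0$, are large, and the two constants in the exponent differ. No practical speed-up is claimed, and no lower bound is proved for $\kappa<\kappa_0$.
- For nonsmooth functions and subgradient calls, Corollary 1 and Theorem 2 differ by an additional factor $\kappa^2$. It is absorbed by the exponent once $\sqrt{\ln T}$ exceeds a large multiple of $\kappa\ln\kappa$. Between that range and the range of [15] this factor remains undetermined.

## References

1. Aragón Artacho, F.J., Fleming, R.M.T. and Vuong, P.T. (2018), Accelerating the DC algorithm for smooth functions, *Math. Programming* 169: 95–118.
2. Bourgain, J. (1986), The metrical interpretation of superreflexivity in Banach spaces, *Israel J. Math.* 56: 222–230.
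3. Carmon, Y., Duchi, J.C., Hinder, O. and Sidford, A. (2020), Lower bounds for finding stationary points I, *Math. Programming* 184: 71–120.
4. Clarke, F.H. (1983), *Optimization and Nonsmooth Analysis*, Wiley, New York.
5. Davis, D. and Drusvyatskiy, D. (2019), Stochastic model-based minimization of weakly convex functions, *SIAM J. Optim.* 29: 207–239.
6. Davis, D. and Drusvyatskiy, D. (2022), Proximal methods avoid active strict saddles of weakly convex functions, *Found. Comput. Math.* 22: 561–606.
7. Davis, D., Drusvyatskiy, D., Lee, Y.T., Padmanabhan, S. and Ye, G. (2022), A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions, arXiv:2112.06969.
8. Diakonikolas, J. and Guzmán, C. (2020), Lower bounds for parallel and randomized convex optimization, *J. Mach. Learn. Res.* 21(5).
9. Hooke, R. and Jeeves, T.A. (1961), 'Direct search' solution of numerical and statistical problems, *J. ACM* 8: 212–229.
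10. Kaplan, A. and Tichatschke, R. (1998), Proximal point methods and nonconvex optimization, *J. Global Optim.* 13: 389–406.
11. Kornowski, G. (2026), The complexity of finding stationary points in nonsmooth nonconvex optimization, arXiv:2609.17780.
12. Kornowski, G. and Shamir, O. (2022), Oracle complexity in nonsmooth nonconvex optimization, *J. Mach. Learn. Res.* 23(314).
13. Lacoste-Julien, S., Schmidt, M. and Bach, F. (2012), A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method, arXiv:1212.2002.
14. Lee, J.R., Naor, A. and Peres, Y. (2009), Trees and Markov convexity, *Geom. Funct. Anal.* 18: 1609–1659.
15. Li, J. and Pan, S. (2026), Optimal oracle complexity for weakly convex optimization, arXiv:2608.03246.
16. Liao, F.-Y. and Zheng, Y. (2025), A proximal descent method for minimizing weakly convex optimization, preprint.
17. Martinet, B. (1970), Régularisation d'inéquations variationnelles par approximations successives, *RIRO* 4: 154–159.
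18. Paquette, C., Lin, H., Drusvyatskiy, D., Mairal, J. and Harchaoui, Z. (2018), Catalyst for gradient-based nonconvex optimization, *Proc. AISTATS*, PMLR 84: 613–622.
19. Rockafellar, R.T. (1976), Monotone operators and the proximal point algorithm, *SIAM J. Control Optim.* 14: 877–898.
20. Tian, L. and So, A.M.-C. (2021), On the hardness of computing near-approximate stationary points of Clarke regular nonsmooth nonconvex problems and certain DC programs, *ICML Workshop on Beyond First-Order Methods in ML Systems*.
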